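# An Exact Regularity Threshold Between Convergence and Blow-Up of Simultaneous Policy Updates in Nonlinear Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model-free reinforcement learning with simultaneous explorations implements the simultaneous policy update algorithm for the Hamilton-Jacobi-Isaacs (HJI) equation. This paper determines the regularity that guarantees local convergence of the exact iteration. Let the $k$-th derivatives of the initial policy error be bounded by $\varepsilon M_k$, where $M_k\ge e^{k^2}$ is nondecreasing and log-convex. If $\sum_k2^{-k}\log M_k<\infty$ and $\varepsilon$ is small, the iteration converges doubly exponentially. This holds on a compact region for every game whose data satisfy a summable bound of this kind and whose HJI equation has a smooth, exponentially stabilizing solution there. If the series diverges, then in one fixed game with Gevrey data, and for every $\varepsilon>0$, some such initial policies produce unbounded values and policies, although every iterate is globally stabilizing. For $M_k=\exp(k^22^k)$, blow-up from nonlinear initial policies occurs even in a six-state linear-quadratic game.**

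## I. INTRODUCTION

Nonlinear $H_\infty$ control is a zero-sum game between a controller and a disturbance, and its solution is described by the HJI equation [1]. The classical policy iterations for this equation use two nested loops [2]. Wu and Luo [3] replace them with the single loop of the simultaneous policy update algorithm (SPUA). The off-policy method of [4] implements SPUA from data. So does the model-free method of Zhang, Zhao, Zhu and Chen [5], which builds on the explorations of [6], [7].

The analysis in [5] compares each neural-network iterate with the corresponding exact iterate. Convergence of the exact iterates is then inferred, as in [4], from the interpretation of SPUA as Newton's method. For linear policies in a linear-quadratic game this is a finite-dimensional argument [7], [8]. For nonlinear policies there is a difficulty: policy evaluation solves a first-order equation and gains no derivative, while policy improvement spends one. The related regularity obstruction in optimal control is discussed in [9]. With one player the values still decrease monotonically [10], but a second player removes that protection.

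Other results do not settle the matter. The analogous iteration for finite Markov games can cycle away from the solution [11]. Convergence is known for nonconvex Hamilton-Jacobi equations with viscosity [12], [13], where the parabolic equation restores the lost derivative. For small viscosity, [13] gives a conditional criterion for an algorithm modified by Nash-Moser smoothing [14].

In this paper we treat the unmodified first-order iteration. Consider nondecreasing log-convex bounds $M_k\ge e^{k^2}$ on the derivatives of the initial error, and games that are regular in the sense of Definition 2. We prove that local convergence holds for all such games if and only if

$$\sum_{k\ge1}2^{-k}\log M_k<\infty. \tag{1}$$

The series has the form of Brjuno's condition in small-divisor theory [15], and the proof of sufficiency uses the bookkeeping familiar from that theory. The main work is necessity. We construct one game in which SPUA repeatedly converts high derivatives of the initial error into amplitude, until the error grows under squaring. The construction borrows the three-register multiplication of Ben-Or and Cleve [16] and the uncomputation of Bennett [17]. A separate construction gives blow-up in a linear-quadratic game when $M_k=\exp(k^22^k)$.

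Section II describes the game and the iteration. Section III proves the threshold theorem. Section IV gives the linear-quadratic example, and Section V concludes.

## II. PRELIMINARY

### A. Continuous-time nonlinear zero-sum game

Consider

$$\dot x=f(x)+g_u(x)u+g_w(x)w,\qquad x\in\mathbb R^d,$$

with running cost $h^{\mathrm T}h+u^{\mathrm T}Ru-\gamma^2w^{\mathrm T}w$, where $R>0$, $\gamma>0$, $f(0)=0$ and $h(0)=0$. Put

$$p=(u,w),\quad G=[g_u\ \ g_w],\quad J=\operatorname{diag}(R,-\gamma^2I),\quad D=GJ^{-1}G^{\mathrm T}.$$

The HJI equation is

$$\nabla V^*\cdot f+h^{\mathrm T}h-\tfrac14\nabla V^{*\mathrm T}D\nabla V^*=0. \tag{2}$$

The saddle-point policies are $p^*=-\frac12J^{-1}G^{\mathrm T}\nabla V^*$, and their closed loop is $F=f+Gp^*$.

Let $\Omega$ be the closure of a bounded smooth domain containing $0$. Smooth means $C^\infty$. We write $|v|_k=\sup_\Omega\|\nabla^kv\|$, using the operator norm of multilinear maps.

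*Definition 1:* A smooth vector field is *stable on $\Omega$* if it vanishes at $0$ with Hurwitz linearization, points strictly inward on $\partial\Omega$, and drives every point of $\Omega$ to $0$. It is *globally stable* if the same holds on $\mathbb R^d$, without the boundary condition. A smooth pair $p$ with $p(0)=0$ is *admissible*, or *globally stabilizing*, if $f+Gp$ has the respective property.

*Definition 2:* A *weight* is a positive, nondecreasing, log-convex sequence $(M_k)_{k\ge0}$. It is *summable* if (1) holds. The class $\mathcal B$ consists of the smooth $v$ such that $|v|_k\le M_k$ for some summable weight and all $k$. A game is *regular* on $\Omega$ if $f,G,h\in\mathcal B$ and (2) has a smooth solution with $V^*(0)=0$, $\nabla V^*(0)=0$ and $p^*$ admissible.

Summable weights are preserved by products, shifts, and multiplication by $CA^{k^2}$ with $C>0$, $A\ge1$. Hence $\mathcal B$ is closed under sums, products and differentiation. It contains the analytic functions and all Gevrey functions, that is, those with $|v|_k\le C^{k+1}(k!)^a$.

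### B. Model-based and model-free iterations

**Algorithm 1** (SPUA [3]). Given $p_0$, compute for $i=0,1,\dots$

$$\begin{gathered}\nabla V_i\cdot(f+Gp_i)+h^{\mathrm T}h+p_i^{\mathrm T}Jp_i=0,\qquad V_i(0)=0,\\ p_{i+1}=-\tfrac12J^{-1}G^{\mathrm T}\nabla V_i.\end{gathered} \tag{3}$$

The model-free algorithm of [5] applies $p_i+\eta$, where $\eta$ collects the two explorations, and solves

$$V_i(x(t))-V_i(x(t'))-2\int_t^{t'}p_{i+1}^{\mathrm T}J\eta\,d\tau=\int_t^{t'}(h^{\mathrm T}h+p_i^{\mathrm T}Jp_i)\,d\tau. \tag{4}$$

*Remark 1:* Equation (3) implies (4). Conversely, if (4) holds for all initial states and all small constant $\eta$, differentiation at $t'=t$ gives (3). Our results therefore apply to the exact form of both algorithms.

Set $\pi_i=p_i-p^*$ and $e_{i+1}=V_i-V^*$. Subtracting (2) from (3) gives

$$(F+G\pi_i)\cdot\nabla e_{i+1}=-\pi_i^{\mathrm T}J\pi_i,\qquad \pi_{i+1}=-\tfrac12J^{-1}G^{\mathrm T}\nabla e_{i+1}. \tag{5}$$

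In our counterexamples, $\pi_0=-\frac12J^{-1}G^{\mathrm T}\nabla e_0$ for a function $e_0$, called the *seed*. With $\Phi(\zeta,\zeta')=-\frac14\zeta^{\mathrm T}D\zeta'$, the iteration is then

$$F\cdot\nabla e_{i+1}+2\Phi(\nabla e_i,\nabla e_{i+1})-\Phi(\nabla e_i,\nabla e_i)=0. \tag{6}$$

## III. THE REGULARITY THRESHOLD

For a weight $M$, consider smooth initial policies with

$$p_0(0)=0,\qquad |p_0-p^*|_k\le\varepsilon M_k\quad\text{for all }k\ge0. \tag{7}$$

**Theorem 1:**

(a) Let $M$ be summable. For every regular game there is $\varepsilon>0$ such that, under (7), all $p_i$ are admissible and

$$|V_i-V^*|_k+|p_i-p^*|_k\le C_k2^{-2^i}\qquad(i,k\ge0).$$

(b) There is a game on $\mathbb R^{14}$, regular on the unit ball $\Omega$, with locally Gevrey data and positive definite $h^{\mathrm T}h$ and $V^*$, that has the following property. For every nonsummable weight with $M_k\ge e^{k^2}$ and every $\varepsilon>0$, some $p_0$ satisfying (7) generates smooth, globally stabilizing iterates with

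$$\limsup_{i\to\infty}|V_i|_0=\limsup_{i\to\infty}|p_i|_0=\infty.$$

As long as the iterates in (b) are admissible, they coincide with those computed on $\Omega$ alone. Thus, for weights with $M_k\ge e^{k^2}$, the conclusion of (a) holds for all regular games exactly when (1) holds.

*Remark 2:* The lower bound on $M$ allows cutoff functions, and constant factors in $M$ are absorbed by $\varepsilon$. For example, if $M_k=\exp(2^k/(k+3)^a)$ with $0\le a\le2$, then (a) applies for $a>1$ and (b) applies for $a\le1$.

### A. Convergence analysis

For a field $T$ of $k$-linear forms, its Lie derivative along $X$ is

$$(\mathcal L_XT)(\zeta_1,\dots,\zeta_k)=(X\cdot\nabla T)(\zeta_1,\dots,\zeta_k)+\sum_lT(\zeta_1,\dots,\nabla X\,\zeta_l,\dots,\zeta_k).$$

**Lemma 1:** Let $F$ be stable on $\Omega$. There are $K\ge1$, $c>0$ and a $C^1$ neighborhood of $F$ in which every smooth $X$ with $X(0)=0$ is stable on $\Omega$ and has the following properties.

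(i) If $\psi$ is smooth and $\psi(0)=0$, the unique $C^1$ solution of $X\cdot\nabla v=-\psi$, $v(0)=0$, is $v=\int_0^\infty\psi\circ\phi_t\,dt$, where $\phi_t$ is the flow. This solution is smooth.

(ii) For smooth $v$ and $k\ge1$, $|v|_k\le c^{-1}K^k|\mathcal L_X\nabla^kv|_0$.

Part (i) also holds on $\mathbb R^d$ for every globally stable field.

*Proof:* Choose a quadratic Lyapunov norm for $\nabla F(0)$. All sufficiently close fields vanishing at $0$ contract a fixed small ball in this norm at a uniform rate. By compactness and continuous dependence, they point inward on $\partial\Omega$ and carry $\Omega$ into that ball in a common finite time. Gronwall's inequality gives $\|\nabla\phi_t\|\le Ke^{-ct}$.

By induction and variation of constants, every higher derivative of $\phi_t$ also decays exponentially. This gives existence and smoothness in (i), and integration along trajectories gives uniqueness. The global case is the same on each compact set.

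Finally, $\frac d{dt}\phi_t^*T=\phi_t^*\mathcal L_XT$, and pullback of $k$-linear forms has norm at most $K^ke^{-kct}$. Integration over $t\ge0$ gives (ii). ■

**Lemma 2:** In a regular game, $V^*$ and $F$ belong to $\mathcal B$.

*Proof:* Take a summable weight $L\ge1$ that bounds $f$, $D$ and $h^{\mathrm T}h$, with $L_1\ge|V^*|_1$. We show that $|V^*|_k\le A^{(k-1)^2}L_k$ for $k\ge1$. For large $A$ this holds when $k\le7$.

For $k\ge8$, differentiate (2) $k$ times. The terms containing $\nabla^{k+1}V^*$ or $\nabla^kV^*$ sum to $\mathcal L_F\nabla^kV^*$. There are at most $3^{k+1}$ other terms. By induction each is bounded by

$$A^{b^2+l^2}L_aL_{b+1}L_{l+1},\qquad a+b+l=k,\quad b,l\le k-2.$$

Log-convexity bounds the product of the three weights by $L_0L_2L_k$. Also $b^2+l^2\le(k-2)^2+4\le(k-1)^2-k$. Lemma 1(ii) closes the induction if $A^k\ge c^{-1}K^k3^{k+1}L_0L_2$ for all $k\ge8$, which holds for large $A$. Finally, $F=f-\frac12D\nabla V^*\in\mathcal B$. ■

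*Proof of Theorem 1(a):* Let a summable weight $L\ge1$ bound $F$ and $G$. Suppose that $\pi(0)=0$ and $|\pi|_k\le m_k$ for a weight $m$ with $m_1\le\delta$. Choose $\delta\le1$ so small that Lemma 1 applies to $X=F+G\pi$. Let $e$ and $\pi^+$ result from one step of (5). Since $\pi^{\mathrm T}J\pi$ vanishes to second order at $0$, we have $\pi^+(0)=0$.

Leibniz's rule gives $|\pi^{\mathrm T}J\pi|_k\le\|J\|2^km_0m_k$ and $|X|_j\le2^jL_j(1+m_j)$. Differentiating (5) and applying Lemma 1(ii), we obtain

$$|e|_k\le c^{-1}K^k\Big(\|J\|2^km_0m_k+\sum_{j=2}^k\binom kj|X|_j|e|_{k-j+1}\Big).$$

By log-convexity, $L_jL_{k-j+1}\le L_1L_k$ and $(1+m_j)m_{k-j+1}\le2m_k$. Choose $A\ge1$ with $A^k\ge c^{-1}K^k(\|J\|2^k+2L_13^k)$ for all $k\ge1$. Induction on $k$ yields

$$|e|_k\le A^{k^2}L_km_0m_k\qquad(k\ge1). \tag{8}$$

After enlarging $A$, it follows that

$$|\pi^+|_k\le m_k^+:=\Gamma_km_1m_{k+1},\qquad \Gamma_k=A^{2(k+1)^2}L_{k+1}^2.$$

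Here $m^+$ is a weight, and $\Gamma$ is a summable weight independent of $m$.

Define $\beta(m)=\prod_{k\ge1}m_k^{2^{-k}}$. Then $m_1\le\beta(m)$, and

$$\beta(m^+)=\beta(\Gamma)\,m_1\prod_{k\ge2}m_k^{2\cdot2^{-k}}=\beta(\Gamma)\beta(m)^2.$$

Start with $m^{(0)}=\varepsilon M$, choosing $\varepsilon$ so that $\theta=\varepsilon\beta(M)\beta(\Gamma)\le\min(\delta,\frac14)$. Inductively $m_1^{(i)}\le\theta^{2^i}\le\delta$, so all iterates are admissible. Moreover,

$$m_k^{(i)}=\varepsilon M_{k+i}\prod_{j<i}\Gamma_{k+j}m_1^{(j)}\le\theta^{2^i}e^{o(2^i)}$$

for fixed $k$, because $M$ and $\Gamma$ are summable. Together with (8) and $e_{i+1}(0)=0$, this proves (a). ■

### B. A game whose iterates execute a program

*1) Registers and gates.* Let $x=(s,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{12}$. For $s>0$ put $t=\log4s$, $Y=y/s$ and $Z=z/s$, so that $x\cdot\nabla=\partial_t$. The errors will vanish for $s\le\frac14$ and otherwise have the form

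$$e_j=\sum_{q=1}^{12}Z_q\,a_j^q(t,Y). \tag{9}$$

We call the sequence $a^q=(a_j^q)_{j\ge0}$ a *register*, and its $j$-th entry its *level $j$*. Define the symmetric bilinear product

$$(a*b)_{j+1}=a_jb_{j+1}+a_{j+1}b_j-a_jb_j.$$

The interval $0<t<\frac12$ will contain a sequence of consecutive slots. Outside them, $F=-x$ and $D=0$. Fix a nonnegative Gevrey bump of order two. In each slot, let $\chi(t)$ be $c$ times a rescaled copy of this bump with integral one, supported in the middle half. We call $c$ the *strength*. The slot contains one of the following *gates*.

| Gate | Modification of the game | Equation (6) at levels $j\ge1$ |
|---|---|---|
| Copy | $F\cdot\nabla=-\partial_t+\chi Z_o\partial_{Z_q}$ | $\partial_ta^o=\chi a^q$ |
| Product | $\Phi(\nabla e,\nabla e)=\chi Z_o\,\partial_{Z_q}e\,\partial_{Z_{q'}}e$ | $\partial_ta^o=\chi\,a^q*a^{q'}$ |
| Transport by $q$ | $\Phi(\nabla e,\nabla e)=\chi\,\partial_{Z_q}e\,\partial_Ye$ | $\partial_ta^o=\chi\,a^q*\partial_Ya^o$ for every $o$ |

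In the first two gates the indices are distinct and all other registers stay constant.

Given level $j$, level $j+1$ solves a linear transport system with scalar principal part. By characteristics, it is uniquely solvable in either time direction among functions with all derivatives bounded. Negating a gate's strength inverts the gate.

There are three *work* registers, three *velocity* registers $v_j$ indexed modulo 3, four *memory* registers and two *input* registers. No copy or product gate writes to an input register.

The slots are grouped into *epochs*, one for each sufficiently large power of two $n$, in increasing order. Epoch $n$ has length $1/n$, is divided into equal slots, and uses

$$\kappa=\exp(-2^{n/8}),\qquad\rho=\exp(-2^{n/2}).$$

An *input gate* is a product gate of strength $-\kappa$ whose sources are the input registers. In its slot we may prescribe their levels zero as $\kappa\psi(t)$ and $\kappa\psi(t)\varphi(Y)$. Here $\psi$ is a fixed Gevrey cutoff of order two, rescaled to the slot and equal to one on its middle half. The gate then adds $\kappa^3\varphi$ to level one of its target. We call $\varphi$ its *input*. All other levels zero vanish, and the positive levels of the input registers remain zero.

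The sequence of gates determines the game. The inputs determine the seed.

Induction on the level gives three properties of a transport by $q$:

- Register $q$ evolves autonomously, and all other registers undergo the same linear map, determined by $q$.
- A register that vanishes below a given level continues to do so.
- If a register is independent of $Y$ up to a given level, those levels do not change.

*2) Programs.* Each epoch reads one memory register. That register will be independent of $Y$ and will not be written during the epoch, so its content is fixed in what follows.

*Definition 3:* The registers are *$j$-ready* if the work registers vanish below level $j$, and $v_l$ vanishes below level $l$ for $l=j,j+1,j+2$. A *level-$j$ program for $a(Y)$* is a finite sequence of gates with inputs that, from every $j$-ready state, adds $a$ to level $j$ of a chosen work register and has no other net effect.

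Relabeling the work registers changes the target. Concatenation adds values, and reversal with negated strengths subtracts the value.

**Lemma 3:** Suppose there are level-$j$ programs for $a$, $b$ and a constant $\tau$. Put $\sigma=\kappa\tau$. Then there are level-$(j+1)$ programs for

$$\kappa ab,\qquad a(Y)-a(Y+\kappa\sigma),\qquad-\sigma^3a'(Y).$$

Each uses a bounded number of calls to the given programs and a bounded number of gates of strength $\pm\kappa$. Their arrangement does not depend on the values.

*Proof:* Start from a $(j+1)$-ready state. Given a target $o$, choose distinct work registers $q,q'\ne o$. Let $P^\pm$ add $\pm\kappa\,a^q*a^{q'}$ to $o$. Perform

$$P^-;\ \text{add }a\text{ to }q;\ P^+;\ \text{add }b\text{ to }q';\ P^-;\ \text{subtract }a\text{ from }q;\ P^+;\ \text{subtract }b\text{ from }q'. \tag{10}$$

By bilinearity, the net effect is to add $-\kappa\,a*b$ to $o$, whatever $q$ and $q'$ contained. This is the device of [16]. When $a,b$ occupy level $j$, the result is $\kappa ab$ at level $j+1$. Similarly, if $C^\pm$ adds $\pm\kappa a^q$ to $o$, then

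$$C^-;\ \text{add }\tau\text{ to }q;\ C^+;\ \text{subtract }\tau\text{ from }q \tag{11}$$

adds $\kappa\tau$ to level $j$ of $o$.

Let $T^\pm$ be transport by $v_j$ with strength $\pm\kappa$. The sequence

$$T^-;\ \text{add }a\text{ to }q;\ T^+;\ \text{subtract }a\text{ from }q \tag{12}$$

restores every register except $q$. To $q$ it adds $\tilde a=\mathcal Ta-a$, where $\mathcal T$ is the linear map of $T^+$. This map depends only on the content of $v_j$. Initially $v_j=v_{j+3}$ vanishes below level $j+3$.

For the difference, use (11) to put $\sigma$ at level $j$ of $v_j$. Under $\mathcal T$, level $j$ of $a$ is unchanged. Level $j+1$ starts at zero and solves

$$\partial_\theta a_{j+1}=\sigma(\partial_Ya_{j+1}-a'),\qquad0\le\theta\le\kappa.$$

It ends at $a(Y)-a(Y+\kappa\sigma)$. Level $j+2$ stays zero because levels $j+1,j+2$ of $v_j$ vanish, and therefore all higher levels stay zero. Apply (12) to the target and undo (11).

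For the derivative, use (10) to put $\kappa\tau^2$ at level $j+1$ of $v_j$. Now $\tilde a$ vanishes below level $j+1$, and $\tilde a_{j+1}=\sigma^2a'$. Its higher levels do not enter its product with $\tau$, which occupies level $j$. Thus $\tilde a*\tau$ is $\tau\sigma^2a'$ at level $j+1$ and zero elsewhere. Apply (10) with $\tilde a$, added by (12), in place of $a$, and with $\tau$ in place of $b$. Then undo the loading of $v_j$.

Every call above starts from a $j$-ready state. Indeed, products of work registers vanish below level $j+1$, copies into $v_j$ vanish below level $j$, and transports preserve vanishing below any level. ■

*3) The epoch.* Let $\Pi_1$ be an input gate, and let $\Pi_{j+1}$ be $\kappa$ times the product of two copies of $\Pi_j$. These programs contain no transports, so they work without any readiness condition. With constant inputs in $[-1,1]$, the value $\kappa\Pi_j$ can be any number of modulus at most $\kappa^{2^{j+1}}$.

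In epoch $n$ we define level-$j$ programs $\tau_j$ and $W_j$, and write $\sigma_j=\kappa\tau_j$. For $j<n$, take $\tau_j=\Pi_j$. The program $\tau_n$ copies memory register $\log_2n\bmod4$ to its target with strength $\rho$, and then adds $\Pi_1,\dots,\Pi_n$. Its inputs will cancel everything copied below level $n$.

Let $W_1$ be an input gate, and use Lemma 3 to form

$$W_{j+1}=W_j^{(1)}(Y)-W_j^{(1)}(Y+\kappa\sigma_j)-\sigma_j^3\partial_YW_j^{(2)}, \tag{13}$$

$$\tau_{j+1}=\kappa\tau_j^2+\kappa(W_j^{(3)})^2+\kappa(W_j^{(4)})^2\qquad(n\le j<4n). \tag{14}$$

Superscripts denote copies of a program with separately chosen inputs in their $W_1$ gates. All copies of $\tau_j$ receive the same inputs, chosen below to make $\tau_j$ constant.

The whole epoch is (11) applied to $\tau_{4n}$. It stores $\sigma_{4n}$ at level $4n$ of memory register $\log_2(4n)\bmod4$, and returns the work and velocity registers to zero. It has at most $C^n$ gates for an absolute constant $C$.

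*4) The game.* The slots of epoch $n$ have length at least $(2C)^{-n}$. Hence the $k$-th derivatives of their coefficients are at most $\exp(-2^{n/8})C'^{\,n(k+1)}(k!)^2$. These bounds tend to zero with $n$, and their supremum over $n$ is a Gevrey bound. Thus $F$ and $D$ are smooth and locally Gevrey.

Start the epochs late enough that $|\chi|\le\frac14$. Then

$$x\cdot F\le-\tfrac34|x|^2,\qquad|\Phi(\zeta,\zeta)|\le\tfrac14(1+|x|)|\zeta|^2.$$

Set $R=I$, $\gamma=1$, and

$$g_u=\tfrac12(I+D),\quad g_w=\tfrac12(I-D),\quad V^*=\tfrac12\log(1+|x|^2),\quad f=F+\tfrac12D\nabla V^*.$$

Then $GJ^{-1}G^{\mathrm T}=D$. The function $Q=-\nabla V^*\cdot F+\Phi(\nabla V^*,\nabla V^*)$ is positive for $x\ne0$ and equals $|x|^2/(1+|x|^2)$ near $0$. With $h=x\sqrt{Q/|x|^2}$, equation (2) holds. This is a regular game, and it does not depend on $M$ or $\varepsilon$.

If the level-zero coefficients in (9) have all derivatives bounded, so do those at every level. In each closed loop, $\dot s=-s$, the velocity of $Y$ is bounded, and $Z$ obeys a linear equation with bounded coefficients. Every trajectory therefore reaches $s\le\frac14$, where $\dot x=-x$. All iterates are globally stabilizing, and by Lemma 1(i) the functions (9) are the errors of Algorithm 1.

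### C. Divergence analysis

Equation (13) offers two ways to amplify a wave of frequency $\lambda$. The derivative works at every frequency but carries the factor $\sigma_j^3$. The difference carries only $\kappa\sigma_j$, but acts like a derivative only for small shifts. Switching between them at the right level costs a fixed number of derivatives, which does not affect (1).

*Proof of Theorem 1(b):* Put $\mu_k=2^{-k}\log M_{k-8}$ for $k\ge8$. The intervals $[2n,4n)$, for $n$ a power of two, cover all large integers. Hence, for one parity of $\log_2n$,

$$\sum_n\ \sum_{2n\le k<4n}\mu_k=\infty. \tag{15}$$

We use only the epochs $n_0,4n_0,16n_0,\dots$ of this parity, with $n_0$ large. In all other epochs the seed is zero and the memory being read is empty, so nothing happens.

*Step 1: Permitted inputs.* We use constants in $[-1,1]$ and waves $A\cos\lambda Y$, $A\sin\lambda Y$ with $0\le A\le1\le\lambda$. Cauchy's estimate bounds the derivatives of order $l$ of $e^{\mathrm i\lambda y/s}$ on $\Omega\cap\{s\ge\frac14\}$ by $(C(\lambda+l))^l$. By Leibniz's rule, on the part of $\Omega$ in a slot of epoch $n$,

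$$|\pi_0|_l\le\kappa\Big[\big(C_1^n(l+1)\big)^{2l+2}+A(C_1\lambda)^{l+1}\Big], \tag{16}$$

where $C_1\ge1$ is absolute and the last term is absent for constant inputs. The first term in brackets is at most $e^{Cn^2+l^2}\le e^{Cn^2}M_l$.

For $2n\le k<4n$, set

$$r_k=M_{k-7}/M_{k-8},\qquad\lambda_k=r_k/C_1,\qquad A_k=M_{k-8}\,r_k^{-(k-7)}.$$

Log-convexity gives $A_kr_k^{l+1}\le M_l$ for all $l$. Since $r_k\to\infty$, also $A_k\le1\le\lambda_k$ when $n_0$ is large. We permit frequency $\lambda_k$ with any amplitude in $[0,A_k]$.

The slots are disjoint and $\kappa(e^{Cn^2}+1)\to0$. Thus every permitted choice satisfies (7) when $n_0$ is large. The same estimate in the variables $(t,Y)$ shows that the level-zero coefficients are smooth where the slots accumulate and have all derivatives bounded.

*Step 2: Passing between epochs.* Within epoch $n$, choose $\sigma_j=\kappa^{2^{j+1}}$ for $j<n$. For $n\le j\le4n$, write

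$$\sigma_j=\exp(-2^j\xi_j).$$

Our choices will keep $\xi_j\ge-1$. In the first epoch the memory is empty, and we use $\Pi_n$ to obtain $\sigma_n=\kappa^{2^{n+1}}$. In particular $\xi_n>0$.

In a later epoch, the memory being read holds the preceding result at level $n$. Its other entries lie at levels $l\le n/16$ and are at most $\exp(2^l)$. For large $n$ we have $\rho\exp(2^l)\le\kappa^{2^{l+1}}$, so the programs $\Pi_l$ can cancel their copies exactly. Set the other $\Pi_l$ in $\tau_n$ to zero. The new $\sigma_n$ is then $\kappa\rho$ times the stored value. Passing into epoch $n$ therefore increases $\xi_n$ by at most $2^{1-n/2}$.

*Step 3: One amplification.* Put $d_j=\xi_j-\xi_{j+1}$ within an epoch. If the waves in (14) are zero, then $\sigma_{j+1}=\sigma_j^2$ and $d_j=0$. We make this choice for $n\le j<2n$.

Fix $2n\le k<4n$, and suppose that $\xi_j>0$ and $0\le d_j\le\xi_j/4$ for $n\le j<k$. Write $\lambda=\lambda_k$. Let $j_*$ be the least index in $[n,k]$ such that $\lambda\sigma_j\le1$ for all $j_*\le j<k$. Since $2^j\xi_j\le\frac23\,2^{j+1}\xi_{j+1}$, minimality gives

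$$\prod_{n\le j<j_*}\sigma_j\ge\sigma_{j_*-1}^3\ge\lambda^{-3}\qquad\text{if }j_*>n. \tag{17}$$

For $j_*=n$ the product is empty, and is again at least $\lambda^{-3}$.

By setting all but one of the $W_1$ inputs of $W_k$ to zero, we select the derivative in (13) for $j<j_*$ and the difference for $j\ge j_*$. Use $A\cos\lambda Y$ in $W_k^{(3)}$ and $A\sin\lambda Y$ in $W_k^{(4)}$. The squares of the two outputs sum to a constant. Thus $\tau_{k+1}$ is constant, and

$$\sigma_{k+1}=\sigma_k^2+S^2,\qquad S=\kappa^4A\prod_{1\le j<j_*}\lambda\sigma_j^3\prod_{j_*\le j<k}|1-e^{\mathrm i\lambda\kappa\sigma_j}|.$$

Each factor in the last product is at least $\lambda\kappa\sigma_j/2$. For $A=A_k$, inequality (17) gives

$$S\ge\kappa^{4+3\cdot2^{n+1}}(\kappa/2)^kA_k\lambda^{k-7}\prod_{j=n}^{k-1}\sigma_j\ \ge\ \kappa^{2^{n+3}}M_{k-8}\prod_{j=n}^{k-1}\sigma_j$$

when $n$ is large. Because $k\ge2n$,

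$$-2^{-k}\log S\le2^{-n/2}-\mu_k+\sum_{j=n}^{k-1}2^{j-k}\xi_j\le\xi_k-\Delta_k,$$

where

$$\Delta_k=\mu_k-2^{-n/2}-\sum_{j=n}^{k-1}2^{j+1-k}d_j.$$

By varying $A$ in $[0,A_k]$, we can therefore obtain any $d_k\in[0,\max(\Delta_k,0)]$.

*Step 4: Accumulating the gains.* At each such $k$, use the following rule.

- If $\Delta_k\ge\xi_k+2^{-n/2}$, take $d_k=\xi_k+2^{-n/2}$ and stop amplifying: all later $d_j$ are zero.
- Otherwise take $d_k=\max(0,\min(\Delta_k,\xi_k/4))$. This preserves the hypotheses of Step 3.

Suppose the first case never occurs. Then all $\xi_j$ are positive. Their increases between epochs are summable, so $\sum d_j<\infty$. In the second case $\Delta_k\le4d_k+2^{-n/2}$, that is,

$$\mu_k\le4d_k+\sum_{j=n}^{k-1}2^{j+1-k}d_j+2^{1-n/2}.$$

Summing over the epochs in use gives

$$\sum_n\sum_{2n\le k<4n}\mu_k\le6\sum_jd_j+\sum_n4n\,2^{-n/2}<\infty,$$

contrary to (15).

Hence, in some epoch $n$, we reach $\xi_{k+1}=-2^{-n/2}$. All later increases total at most $2^{2-2n}<2^{-1-n/2}$. For some $c>0$, every subsequently stored value at level $j$ is therefore at least $\exp(c2^j)$.

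At the end of the epoch that stores it, this value is a coefficient in (9), with $\frac14\le s\le\frac12$. Thus $|e_j|_0$ and $|e_j|_1$ are unbounded. Since $g_u+g_w=I$, the two components of $\pi_j$ differ by $-\frac12\nabla e_j$. The policies are unbounded as well. ■

## IV. A LINEAR-QUADRATIC EXAMPLE

Slightly above the threshold, no special structure in the plant is needed. Let $x=(s,r,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^2$, and consider

$$\dot s=-s,\quad\dot r=-r,\quad\dot y=-y+\tfrac12z+u+w,\quad\dot z=-z+\tfrac12y+u-w, \tag{18}$$

with $h^{\mathrm T}h=\frac12|x|^2-\frac14y\cdot z$, $R=I$ and $\gamma=1$. Substitution gives

$$V^*=\tfrac14|x|^2,\quad u^*=-\tfrac14(y+z),\quad w^*=\tfrac14(y-z),\quad F=-x.$$

The game is regular on the unit ball $\Omega$, so Theorem 1(a) applies to it.

**Theorem 2:** For the game (18), $M_k=\exp(k^22^k)$ and every $\varepsilon>0$, some $p_0$ satisfying (7) generates smooth, globally stabilizing iterates such that

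$$\sup_U|V_i|\to\infty,\qquad\sup_U|p_i|\to\infty$$

for every neighborhood $U$ of the origin.

Fix a large integer $N$, and put $T=2^N$ and $\alpha=\exp(-N^{3/2})$. For $s>0$ use the coordinates

$$t=2T-\frac1{2s^2},\qquad\varrho=r/s,\qquad Y=y/s,\qquad Z=z/s.$$

Equation (6) becomes $\partial_te+\nabla_Ye*\nabla_Ze=0$, with dot products in $*$ and with $\varrho$ as a parameter. Identify $\mathbb R^2$ with $\mathbb C$. The form $e_j=Z\cdot(\omega_j(t)Y)+b_j(t,Y)$ is preserved, with

$$\omega_{j+1}'+2\omega_j\omega_{j+1}=\omega_j^2, \tag{19}$$

$$\partial_tb_{j+1}+(\omega_jY)\cdot\nabla b_{j+1}=((\omega_j-\omega_{j+1})Y)\cdot\nabla b_j, \tag{20}$$

and zero data for $t\le0$. Fix a Gevrey function $0\le\varphi\le1$ supported in $[\frac14,\frac34]$ and equal to one on $[\frac38,\frac58]$.

**Lemma 4:** For large $N$ there is $\omega_0=\sum_{l=0}^{T-1}c_l\varphi(t-l)$, with $|c_l|\le2\alpha$, such that for $0\le j\le N$:

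(i) $(-1)^j\operatorname{Im}\omega_j\ge0$ on $[0,T]$, and $\int_0^T|\omega_j|\le2^{N+1}\alpha$.

(ii) If $j\ge1$, then on $I_j=[2^{j-1}-\frac14,2^{j-1}+\frac14]$ the functions $\omega_0,\dots,\omega_{j-1}$ vanish and $|\operatorname{Im}\omega_j|\ge2^{-N-1}(\alpha/3)^{2^j}$.

*Proof:* Define profiles $P_0=\varphi$ and

$$P_{j+1}(t)=\int_0^tP_j^2\ \ (0\le t\le2^j),\qquad P_{j+1}(t)=\int_{t-2^j}^{2^j}P_j^2\ \ (2^j\le t\le2^{j+1}).$$

Then $P_j\ge0$ is supported in $[\frac14,2^j-\frac14]$. For $j\ge1$ it equals its maximum $H_j$ on $I_j$. We have $H_0=1$, $H_1\ge\frac14$, $H_{j+1}\le2^jH_j^2$, and $H_{j+1}\ge H_j^2/2$ for $j\ge1$. Hence

$$H_j\ge2\cdot3^{-2^j},\qquad\alpha^{2^j}\!\int P_j\le\tfrac12(2\alpha)^{2^j}\le\alpha.$$

Assign an angle to each dyadic block in $[0,T]$ of length at least one. The whole interval has angle $(-1)^N\pi/2$. If a block of length $2^{j+1}$ has angle $\theta$, give its halves angles with $e^{2\mathrm i\theta_L}=e^{\mathrm i\theta}$ and $e^{2\mathrm i\theta_R}=-e^{\mathrm i\theta}$. Each is determined modulo $\pi$, and we choose its sine to have sign $(-1)^j$. Since $|\sin\theta'|\ge\frac12|\sin2\theta'|$, every block of length $2^j$ satisfies $(-1)^j\sin\theta\ge2^{-N}$.

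Put $\rho=2^{-N-2}$, $\delta_0=0$ and $\delta_{j+1}=4\delta_j+8\alpha$. For large $N$, $\delta_N\le\rho$. For each block, translated to $[0,2^j]$, we construct an input with coefficients holomorphic in a parameter $\xi$ near the disc $|\xi|\le\rho$, such that on this disc

$$\omega_j(t)=\alpha^{2^j}P_j(t)e^{\mathrm i\theta+\xi+\eta(t)},\qquad|\eta(t)|\le\delta_j. \tag{21}$$

In particular, the integral of $|\omega_j|$ over the block is at most $2\alpha$. For $j=0$ take $\omega_0=\alpha e^{\mathrm i\theta+\xi}\varphi$.

For the inductive step, concatenate the inputs of the two halves, with parameters $\xi_L,\xi_R$. All levels up to $j$ vanish near the junction, so they are concatenated too. On the respective halves, (19) has the solutions

$$\int_0^te^{-2\int_\tau^t\omega_j}\omega_j(\tau)^2d\tau,\qquad-\int_t^{2^{j+1}}e^{-2\int_\tau^t\omega_j}\omega_j(\tau)^2d\tau.$$

The exponential maps a disc of radius at most one onto a convex set. Averaging with the nonnegative weight $P_j^2$ therefore expresses these solutions as

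$$\alpha^{2^{j+1}}P_{j+1}(t)e^{\mathrm i\theta+2\xi_S+\eta_S(t)},\qquad|\eta_S|\le2\delta_j+4\alpha\le\rho/2,\qquad S=L,R.$$

The midpoint value $\eta_S(2^j)$ is holomorphic in $\xi_S$. By Rouché's theorem, for $|\xi|<3\rho/2$ the equation $2\xi_S+\eta_S(2^j)=\xi$ has one simple root in $|\xi_S|<\rho$, and it is holomorphic in $\xi$. With these roots the two solutions agree at the midpoint and give (21) at level $j+1$.

Take $\xi=0$ on the whole interval. Then (21) holds on every block with $|\xi+\eta|\le2^{-N-1}$. The bounds on the profiles and angles give (i) and (ii). ■

*Proof of Theorem 2:* Write $v_j=\operatorname{Im}\omega_j$ and $\vartheta=\arg Y$. For an integer $\lambda$ to be chosen, take

$$b_0=\lambda^{1-N}\psi_1(t)\psi_2(|Y|)\cos\lambda\vartheta.$$

The cutoffs take values in $[0,1]$ and have Gevrey bounds independent of $N$. The first is supported in $[0,T+1]$ and equals one on $[\frac12,T]$. The second is supported in $[\frac14,4]$ and equals one on $[\frac12,2]$.

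Along $N$ successive characteristics of (20) in $[0,T]$, $\log|Y|$ changes by at most $N2^{N+1}\alpha<\log2$. Thus $\psi_2$ does not affect $b_N$ on $|Y|=1$. Repeated integration of (20) gives

$$\max_{|Y|=1}|b_N(T,Y)|=\lambda|\hat\nu(\lambda)|,$$

where, with $t_{N+1}=T$,

$$\hat\nu(\lambda)=\int_{0<t_1<\dots<t_N<T}e^{-\mathrm i\lambda\Theta}\,\psi_1(t_1)\prod_{j=1}^N|v_{j-1}-v_j|(t_j)\,dt_1\cdots dt_N,\qquad\Theta=\sum_{j=1}^N\int_{t_j}^{t_{j+1}}v_{j-1}.$$

The absolute values are justified because each $v_{j-1}-v_j$ has constant sign. Hence $\hat\nu$ is the Fourier transform of a positive measure on the circle, of mass at most $(2^{N+2}\alpha)^N\le1$.

Put $v_{-1}=0$. On $I_1\times\dots\times I_N$ we have $\partial\Theta/\partial t_j=(v_{j-2}-v_{j-1})(t_j)=0$. The measure therefore has an atom of mass at least

$$\prod_{j=1}^N2^{-N-2}(\alpha/3)^{2^j}\ge\mu:=\alpha^{2^{N+2}}.$$

Let $\Lambda=\lceil\mu^{-3}\rceil$. Integrating the Fejér kernel centered at the atom gives $\sum_{|l|<\Lambda}|\hat\nu(l)|\ge\mu\Lambda$. The indices with $|l|<\mu\Lambda/8$ contribute at most $\mu\Lambda/2$. So some integer $\lambda\in[\mu\Lambda/8,\Lambda]$ has $|\hat\nu(\lambda)|\ge\mu/4$. For this $\lambda$,

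$$\max_{|Y|=1}|b_N(T,Y)|\ge\frac1{32\mu}. \tag{22}$$

We now combine the constructions for different $N$. Let

$$e_0=\sum_{N\ge N_0}e^{(N)},\qquad e^{(N)}=\varphi(2^N\varrho-1)\,[Z\cdot(\omega_0Y)+b_0],$$

where each term uses its own $t,\omega_0,b_0$ and is zero for $s\le0$. The terms occupy disjoint intervals of $\varrho$. On the support of $e^{(N)}$, $s$ is comparable to $2^{-N/2}$. The chain rule gives, on any fixed ball,

$$|e^{(N)}|_{k+1}\le e^{C(k+1)(N+k+1)}\big(\alpha+\lambda^{k+2-N}\big).$$

Here $\lambda\ge1/\alpha$ and $\log\lambda\le13\cdot2^NN^{3/2}$. If $k+2<N$, then $\lambda^{k+2-N}\le\alpha$. Otherwise $(k+3-N)2^N\le2^{k+2}$, and

$$\lambda^{k+2-N}\le\alpha\lambda^{k+3-N}\le\alpha\exp\big(52(k+2)^{3/2}2^k\big).$$

Also $\alpha^{1/2}e^{C(k+1)N}\le e^{C'(k+1)^3}$. Therefore

$$|e^{(N)}|_{k+1}\le C''e^{-N^{3/2}/2}\exp(k^22^k).$$

The seed is smooth, and (7) holds for large $N_0$.

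Inductively, $e_j$ is smooth and vanishes outside these intervals of $\varrho$ and for $s\le0$. Inside the intervals it has the form governed by (19)–(20). In its closed loop, $s$ and $r$ decay exponentially and $y$ obeys a linear equation. The variable $z$ obeys a linear equation forced by $(s,r,y)$. No trajectory escapes in finite time, and each eventually enters a region where $\dot x=-x$. Since $e_j$ is flat at $0$, the linearization there is $-I$. Thus $p_j$ is globally stabilizing. Lemma 1(i) makes $e_{j+1}$ smooth, and uniqueness along characteristics gives it the same form.

Finally, take $\varrho=\frac32\,2^{-N}$, $t=T$, $Z=0$ and $|Y|\le1$. These points are within $C2^{-N/2}$ of the origin, and on them $V_{N-1}-V^*=b_N$. By (22) the values blow up as $N\to\infty$. Equation (20) gives $b_N(T,0)=0$, so $\nabla_ye_N$ blows up as well. It equals $(w_N-w^*)-(u_N-u^*)$, which completes the proof. ■

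*Remark 3:* By Theorem 2, closeness to the saddle point in the $C^\infty$ topology does not guarantee convergence, even in a linear-quadratic game. Neither does closeness in any Hölder or Sobolev norm. Blow-up of the values requires the second player: when $g_w=0$ and $w_0=0$, stabilizing iterates satisfy $0\le V_{i+1}\le V_i$ [10].

## V. CONCLUSION

For weights with $M_k\ge e^{k^2}$, the exact simultaneous policy update converges locally for all regular games if and only if $\sum_k2^{-k}\log M_k<\infty$. This justifies the limit $i\to\infty$ of the exact iteration in [5] for regular analytic or Gevrey games, with initial policies close enough in the sense of (7). It also shows that smoothness alone cannot justify that limit.

The necessity statement is a worst case over games and initial policies. Errors from finite data and finite networks are not treated. Whether (1) is also necessary within the class of linear-quadratic games remains open.
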